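# Nearly Neutral Theory of Evolution Strategies on Curved Manifolds of Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Z-score-normalized evolution strategies (ES) are usually modeled as a random walk along directions that leave the reward unchanged. This model fixes a flat neutral subspace, so it cannot say which of many equally rewarded solutions ES prefers. We answer this question on a smooth manifold of nondegenerate maximizers. For every population size $N\ge2$ and every finite ratio $\kappa$ of perturbation scale to step scale, small-step ES converges to a Brownian motion on the manifold with a drift against the transverse curvature $H$. We evaluate the drift in three regimes. (1) On a hypersurface with $\kappa=0$, the stationary density is the ridge width raised to the power $N-1$. (2) With many comparably curved directions, the diffusion approaches the one with density $(\det H)^{-1/2}(\operatorname{Tr}H)^{-\beta/2}$, for an explicit $\beta(N,\kappa)$. (3) For large populations, selection against the top eigenvalue switches on at a sharp step-size threshold. We also find the exact population size above which the limiting displacement saturates on a homogeneous model, although the reward is constant along its unbounded set of optima.

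## 1 Introduction

Evolution strategies (ES) with Z-score shaping can fine-tune large language models with populations of about thirty [Qiu et al., 2026]. Their iterates keep moving after the reward has leveled off. Yokoi and Sato [2026] explain this by splitting parameter space into a fixed effective subspace and a fixed neutral subspace. In their diffusion model, neutral squared displacement grows linearly over short windows, which they compare with Kimura's neutral evolution.

When the set of optima is curved, the splitting moves with the iterate and the Hessian varies between optima. This raises three questions. (a) *Neutrality*: is the motion among equally rewarded optima unbiased? (b) *Flatness*: if not, which function of the Hessian is selected, and how strongly? (c) *Saturation*: can displacement stop growing along directions in which the reward is exactly constant?

Standard slow-manifold theorems do not cover this setting. Z-score normalization keeps the steps from shrinking near an optimum, so the transverse motion is neither linear nor Gaussian. The update is also discontinuous in the sampled rewards. We keep the transverse motion as a discrete Markov chain and control the tangential drift by an exact identity on the level sets of the reward.

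We make three contributions.

**(C1) A limiting diffusion for every finite population.** ES converges to a diffusion whose drift is a weighted sum of the gradients of the log-eigenvalues of the Hessian (Theorem 3.3).

**(C2) Explicit selection laws.** We compute the sum of the weights for narrow search (Proposition 4.2). We compute the weights themselves at high rank (Theorem 4.3) and for large populations (Theorem 4.4). The determinant, the trace, and the top eigenvalue all appear.

**(C3) Saturation without a restoring reward.** For a degree-$L$ homogeneous model with $D$ parameters and narrow search, the limit has a stationary law if and only if $(L-1)(N-1)>D-1$ (Corollary 4.5).

## 2 Related Work

**ES geometry.** Hoy et al. [2026] derive the random-walk law in flat directions and study a linear surrogate on quadratics. Dailey et al. [2026] analyze one-step signal and noise. Like Yokoi and Sato [2026], these analyses hold the local geometry fixed. Lehman et al. [2018] observe that ES seeks robust parameters. The equipartition used in Appendix B appears in the approximate steady-state analysis of Beyer and Arnold [2003].

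**Dynamics on manifolds of optima.** Building on Katzenberger [1991], Li et al. [2022] derive the limiting diffusion of stochastic gradient descent, with a log-determinant drift under isotropic noise. Our test functions are second-order versions of their projection along the gradient flow. Zhang et al. [2026] derive slow diffusions for Adam. Arora et al. [2022] show that normalized gradient descent decreases the top eigenvalue, and Appendix C adapts their pairing of small and large gradients. For unnormalized two-point methods, Zhang et al. [2025] prove a bias toward small trace on convex objectives, and Song et al. [2026] find the mean-square stability threshold. None of these results treats batch-standardized rewards. Our averaging step follows the martingale method of Kurtz [1992].

**Population genetics.** Ohta [1973] studies selection of the same order as random drift. Populations on neutral networks concentrate on robust genotypes [van Nimwegen et al., 1999]. Under rare mutation, the Moran process weights a genotype by its fitness to the power $N-1$ [Sella and Hirsh, 2005]. Proposition 4.2 gives the same exponent for ES, with ridge width in place of fitness.

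## 3 Formulation and Modeling

### 3.1 Problem Setting

Let $R:\mathbb R^D\to\mathbb R$ be Borel measurable and let $N\ge2$. At $\theta_k$, draw independent $\epsilon_1,\dots,\epsilon_N\sim\mathcal N(0,I_D)$. Let $F_n$ be the Z-scores of the rewards $R(\theta_k+\sigma\epsilon_n)$, using variance divisor $N$, and set $F_n=0$ if all rewards tie. Standard ES is

$$\theta_{k+1}=\theta_k+\eta S,\qquad S=\frac1{\sqrt N}\sum_nF_n\epsilon_n,\qquad\eta=\frac{\alpha}{\sigma\sqrt N}.\tag{1}$$

We have $\sum_nF_n=0$, and $\sum_nF_n^2=N$ unless all rewards tie. Hence

$$\mathbb EF_1=0,\qquad\langle a,S\rangle^2\le\sum_n\langle a,\epsilon_n\rangle^2\quad\text{for every vector }a.\tag{2}$$

We let $\eta\to0$ with $\sigma/\eta=\sigma^2\sqrt N/\alpha\to\kappa\in[0,\infty)$. Write $c_N$ for the mean of the chi distribution with $N-1$ degrees of freedom.

**Assumption 3.1** (Neutral manifold). $\Gamma\subset\mathbb R^D$ is a smooth, properly embedded submanifold without boundary, of codimension $1\le d<D$. The reward is $C^\infty$ near $\Gamma$. At each $x\in\Gamma$, $\nabla R(x)=0$ and $-\nabla^2R(x)$ is positive semidefinite of rank $d$.

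Let $P(x)$ be the projector onto the normal space. Let $H(x)\succ0$ be the restriction of $-\nabla^2R(x)$ to that space, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For a tangent vector $t$, let $\partial_tH$ be the restriction of $-\nabla^3R(x)[t,\cdot,\cdot]$ to the same space.

### 3.2 Transverse Chain and Limiting Diffusion

For $H\succ0$ on $\mathbb R^d$, the *transverse chain* on $\mathbb R^d\setminus\{0\}$ is $u'=u+S$. Here $S$ is formed as in Equation (1), from $d$-dimensional perturbations and the rewards

$$Y_n=-\langle Hu,\epsilon_n\rangle-\tfrac\kappa2\langle\epsilon_n,H\epsilon_n\rangle.\tag{3}$$

This is ES on a quadratic, in units of $\eta$. Define

$$K(u)=\mathbb E\big[SS^\top-2\kappa\sqrt N\,F_1\epsilon_1\epsilon_1^\top\,\big|\,u\big].\tag{4}$$

**Lemma 3.2** (Selection weights). *The transverse chain has a unique invariant law $\nu_H$, which has an exponential moment. The matrix $M(H)=\int K\,d\nu_H$ is continuous in $H$, invariant under scaling of $H$, and equivariant under orthogonal conjugation. It acts on the eigenspace of $\lambda_i$ as a scalar $m_i\ge0$.*

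**Theorem 3.3** (Diffusion on the neutral manifold). *Under Assumption 3.1, let $X$ be the diffusion on $\Gamma$ started at $\theta_0\in\Gamma$ with generator*

$$\mathcal L\varphi=\tfrac12\Delta_\Gamma\varphi-\tfrac14\operatorname{Tr}\big(M(H)H^{-1}\partial_{\nabla\varphi}H\big).\tag{5}$$

*Suppose that $X$ does not explode, which is automatic for compact $\Gamma$. As $\eta\to0$ and $\sigma/\eta\to\kappa$, the linear interpolation of the iterates $\theta_k$ at times $k\eta^2$ converges in law to $X$, uniformly on compact time intervals.*

Both proofs are in Appendix A. Where the eigenvalues are simple, the drift is

$$-\tfrac14\sum_im_i\nabla_\Gamma\log\lambda_i.$$

Selection therefore acts on the same time scale as diffusion, which answers question (a). If the drift equals $\frac12\nabla_\Gamma\log\pi$, then $\pi$ is a reversible density with respect to surface measure. On a compact connected $\Gamma$, it is the long-time law of $X$ after normalization.

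## 4 Theoretical Analysis

**Definition 4.1** (Selection regimes). We evaluate $M$ in three regimes.

- **Narrow-Search Regime:** $\kappa=0$, with $N$ and $d$ arbitrary.
- **High-Rank Regime:** $d\to\infty$, with $N$ and $\kappa$ fixed.
- **Large-Population Regime:** $N\to\infty$ with $\kappa=\omega\sqrt N$. The fixed number $\omega>0$ is the limit of $\sigma^2/\alpha$.

### 4.1 Analysis of the Narrow-Search Regime

**Proposition 4.2** (Sum rule). *For $\kappa=0$ and every $H$, $\sum_im_i=d+N-2$. If the ratios $\lambda_i/\lambda_1$ are constant on $\Gamma$, then $X$ has reversible density*

$$\pi\propto\lambda_1^{-(d+N-2)/2}.\tag{6}$$

The proof is in Appendix D. On a hypersurface, the ridge width is proportional to $\lambda_1^{-1/2}$, so $\pi\propto(\text{width})^{N-1}$. Isotropic Langevin noise gives only the first power. Each additional individual multiplies the density by one more factor of the width.

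### 4.2 Analysis of the High-Rank Regime

**Theorem 4.3** (Determinant–trace law). *Fix $N\ge2$, $\kappa\ge0$, and $\ell\in(0,1]$, and set*

$$\beta=N-2+4c_N^2\kappa^2.$$

*There are numbers $\varepsilon_d\to0$ such that every $d\times d$ matrix $H\succ0$ with $\lambda_d\ge\ell\lambda_1$ satisfies*

$$\sum_{i=1}^d\Big|m_i-1-\frac{\beta\lambda_i}{\operatorname{Tr}H}\Big|\le\varepsilon_d.\tag{7}$$

*Suppose $\Gamma$ is compact and $\lambda_d\ge\ell\lambda_1$ on $\Gamma$. Let $\widetilde X$ be the Brownian motion on $\Gamma$, started at $\theta_0$, with drift $\frac12\nabla_\Gamma\log\pi$, where*

$$\pi\propto(\det H)^{-1/2}(\operatorname{Tr}H)^{-\beta/2}.\tag{8}$$

*Then the laws of $X$ and $\widetilde X$ on $[0,T]$ are within $\varepsilon_dA\sqrt T/8$ in total variation, where $A=\sup_{x,\|t\|=1}\|H^{-1}\partial_tH\|_{\rm op}$.*

The proof is in Appendix B. The weights sum to approximately $d+\beta$, while their total error tends to zero. This precision is what identifies the trace factor.

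The exponent $\beta$ is an inverse temperature for $\frac12\log\operatorname{Tr}H$. Its first part, $N-2$, comes from the excess second moment of a step along the gradient. Its second part comes from the curvature seen by the perturbations.

### 4.3 Analysis of the Large-Population Regime

**Theorem 4.4** (Threshold for top-eigenvalue selection). *Fix $H\succ0$ and $\omega>0$, and let $\Pi$ project onto the top eigenspace of $H$. Set*

$$\rho_*=\max\Big\{\frac{\lambda_1}2,\frac{\omega\|H\|_F}{\sqrt2}\Big\},\qquad w=\Big(1-\frac{2\omega^2\|H\|_F^2}{\lambda_1^2}\Big)_+.$$

*As $N\to\infty$ with $\kappa=\omega\sqrt N$,*

$$\frac{M(H)}N\to\frac{2\omega^2}{\rho_*}H+\frac{w}{\operatorname{rank}\Pi}\Pi.\tag{9}$$

The proof is in Appendix C. Where $\lambda_1$ is simple, the drift divided by $N$ tends to

$$-\frac{\omega^2}{2\rho_*}\nabla_\Gamma\operatorname{Tr}H-\frac w4\nabla_\Gamma\log\lambda_1.$$

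The weight $w$ is positive exactly when $\alpha/\sigma^2>\sqrt2\,\|H\|_F/\lambda_1$. Below this threshold, the limiting drift descends the trace alone. As $\omega\to0$, only the top-eigenvalue term remains.

### 4.4 Application: Saturation along Flat Directions

**Corollary 4.5** (Critical population). *Let $f$ be a homogeneous polynomial of degree $L\ge2$ on $\mathbb R^D$, $D\ge2$. Suppose that $f$ takes both signs and has no critical point other than the origin. Let $R=-(f-1)^2$ and $\Gamma=\{f=1\}$, and let $m$ be the scalar $M(H)$ for $d=1$. Then Theorem 3.3 applies, and $X$ has an invariant probability law if and only if $(L-1)m>D-1$. For $\kappa=0$, this condition is*

$$(L-1)(N-1)>D-1.$$

The proof is in Appendix D. For the two-layer linear model $f(a,b)=\langle a,b\rangle$ with narrow search, the condition is $N>D$. The manifold is unbounded and the reward is constant on it, so this answers question (c).

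## 5 Discussion

**Notions of flatness.** Earlier work associates the three usual measures of sharpness with three different algorithms (Table 1). For question (b), Z-score ES selects against all three, in proportions set by its hyperparameters.

Table 1: **Quantity selected against on a manifold of optima.**

| Method | Reference | Quantity |
|---|---|---|
| Gradient descent with isotropic noise | Li et al. [2022] | $\det H$ |
| Unnormalized two-point method | Zhang et al. [2025] | $\operatorname{Tr}H$ |
| Normalized gradient descent | Arora et al. [2022] | $\lambda_1$ |
| Z-score ES, high rank | Theorem 4.3 | $\det H\,(\operatorname{Tr}H)^\beta$ |
| Z-score ES, large population | Theorem 4.4 | $\operatorname{Tr}H$, joined by $\lambda_1$ above a threshold |

**Hyperparameter scales.** The synthetic experiments of Yokoi and Sato [2026] use $N=30$ and $\sigma^2/\alpha=0.002$, which give $\beta\approx28$. Their language-model experiments use $N=30$ and $\sigma^2/\alpha=2$, which give $\beta\approx1.4\times10^4$. Since $\|H\|_F\ge\lambda_1$, the latter ratio is below the threshold of Theorem 4.4 for every Hessian. The two settings therefore have very different selection laws in our limit.

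**Limitations.** We require a smooth reward near an exactly neutral manifold of constant Hessian rank. Theorem 4.3 also requires a bounded transverse condition number. The limit $\eta\to0$ precedes the limits in $d$ and $N$, and we give no convergence rates. We report no experiments, and the numbers above are evaluations of our formulas.

## 6 Conclusion

On a curved manifold of optima, Z-score ES is a Brownian motion with a drift toward flatter points. The population size and the ratio $\sigma^2/\alpha$ determine both the strength of this drift and the notion of flatness it follows. On homogeneous models, the drift can make displacement saturate without any change in reward.

## A Limiting Diffusion (Lemma 3.2 and Theorem 3.3)

Primes denote the next iterate, and $A:B=\operatorname{Tr}(A^\top B)$.

### A.1 The Law of a Transverse Step

**The case $\kappa=0$.** Let $e=Hu/\|Hu\|$ and $Z_n=\langle e,\epsilon_n\rangle$. Then $\langle S,e\rangle=-(\sum_n(Z_n-\bar Z)^2)^{1/2}$. The components of the $\epsilon_n$ orthogonal to $e$ are independent of $F$. Hence

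$$S\overset d=-\chi e+(I-ee^\top)\xi,\qquad\mathbb ES=-c_Ne,\qquad\mathbb ESS^\top=I+(N-2)ee^\top,\tag{10}$$

where $\chi\sim\chi_{N-1}$ and $\xi\sim\mathcal N(0,I)$ are independent. In particular, $u'$ has a density, which is positive on the ball of radius $\|u\|\lambda_d/\lambda_1$ about the origin.

**The case $\kappa>0$.** Let $u$ be arbitrary and put $y_n=u+\kappa\epsilon_n$. Then $\kappa S=\Psi(y):=N^{-1/2}\sum_nF_ny_n$, where the $F_n$ are the Z-scores of $-\langle y_n,Hy_n\rangle$. The numerator of $\Psi$ is a nonzero polynomial map, so $\Psi\ne0$ almost everywhere.

Consider the group of linear maps $A$ that multiply the form $\langle y,Hy\rangle$ by a positive constant. For these maps, $\Psi(Ay_1,\dots,Ay_N)=A\Psi(y)$. The law of $y$ is equivalent to Lebesgue measure, so $S$ and $AS$ have equivalent laws. The group acts transitively on $\mathbb R^d\setminus\{0\}$. Averaging over $A$ against a probability equivalent to Haar measure shows that the law of $S$ is equivalent to Lebesgue measure.

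### A.2 One-Step Estimates and Proof of Lemma 3.2

Write an ES state as $\theta=x+\eta u$, with $x$ a nearest point of $\Gamma$. Fix $r$ and restrict to $\|x\|\le r$ and $\|u\|\le\eta^{-1/4}$.

Every sequence of such states with $\eta\to0$ has a subsequence along which $x$ converges and $(u,\sigma/\eta)/(\|u\|+\sigma/\eta)\to(a,b)\ne0$. For each fixed $\epsilon$, Taylor's theorem gives

$$\frac{R(\theta+\sigma\epsilon)-R(\theta)}{\sigma(\eta\|u\|+\sigma)}\to-\langle Ha,P\epsilon\rangle-\tfrac b2\langle P\epsilon,HP\epsilon\rangle.$$

The limit is a nonconstant polynomial, so it has no ties almost surely. Thus $F$ and $S$ converge almost surely, with domination from Equation (2). The map $\theta\mapsto\theta-x$ has derivative $P$ on $\Gamma$, so $u'-u\to PS$. Arguing along subsequences gives three facts.

**(i)** There are $s,\delta,C>0$ such that, for small $\eta$,

$$\mathbb E[e^{s\|u'\|}\mid\theta]\le(1-\delta)e^{s\|u\|}+C.$$

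Indeed, if $\|u\|\to\infty$, then $b=0$. By Equation (10), the mean of $\|u'\|-\|u\|$ then tends to $-c_N\langle a,Ha\rangle/\|Ha\|$, which is uniformly negative. Also $|\|u'\|-\|u\||\le\|S\|$ has uniformly Gaussian tails.

**(ii)** $\lim_{\varepsilon\to0}\limsup_{\eta\to0}\sup_\theta\Pr(\|u'\|\le\varepsilon\mid\theta)=0$. For bounded $u$, every limit of $PS$ has a density by Appendix A.1. For $\|u\|\to\infty$, use the tail bound.

**(iii)** If $u\to u_*\ne0$, the law of $u'$ converges to the transverse transition from $u_*$. Moreover,

$$K_\eta(\theta):=\mathbb E\big[SS^\top-2(\sigma/\eta)\sqrt NF_1\epsilon_1\epsilon_1^\top\,\big|\,\theta\big]\to(I-P)+K(u_*).$$

Here we use that the tangential perturbations are independent of the limiting Z-scores.

The same arguments give (i), (ii), and joint continuity in $(H,u)$ for the transverse chain and for $K$. The bounds are locally uniform in $H$.

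**Invariant law.** By Appendix A.1, every invariant law dominates Lebesgue measure on some ball about the origin. Two distinct invariant laws would yield two mutually singular ones through the Jordan decomposition of their difference. Hence there is at most one.

Let $H_J\to H$, and let the starting points converge to a nonzero vector. By (i) and (ii), the averages of the first $J$ laws of the corresponding chains are tight in $\mathbb R^d\setminus\{0\}$. By continuity, every limit point is invariant for $H$. This proves existence, and (i) gives the exponential moment. Since $K$ is bounded, it also proves

$$\frac1J\sum_{j<J}\mathbb E[K(u_j)\mid u_0]\to M(H)\quad\text{locally uniformly in }(H,u_0).\tag{11}$$

The same tightness argument applied to $\nu_{H_J}$ shows that $M$ is continuous. Uniqueness gives scale invariance and equivariance. Thus $M$ commutes with every orthogonal map commuting with $H$, so it is scalar on each eigenspace.

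**Sign of the weights.** Work in an eigenbasis and put $y_i=u_i+\kappa\epsilon_{1i}$. Stationarity of $u_i^2$ gives $\mathbb ES_i^2=-2\sqrt N\,\mathbb E[u_iF_1\epsilon_{1i}]$. Therefore $m_i=-2\sqrt N\,\mathbb E[F_1\epsilon_{1i}y_i]$.

For fixed $u$ and smooth bounded nondecreasing $h$, Gaussian integration by parts gives

$$\mathbb E[h(Y_1)\epsilon_{1i}y_i]=\kappa\,\mathbb Eh(Y_1)-\lambda_i\mathbb E[h'(Y_1)y_i^2]\le\kappa\,\mathbb Eh(Y_1).$$

By approximation, the inequality holds for $h(y)=\mathbb E[F_1\mid Y_1=y]$. This function is nondecreasing and has mean zero, so $m_i\ge0$. ∎

### A.3 The Level-Set Identity

Let $\varphi\in C_c^\infty(\Gamma)$. On each normal space, let $B$ be the symmetric solution of

$$HB+BH=-\partial_{\nabla\varphi}H.$$

For normal vectors $n$, put $\phi(x+n)=\varphi(x)+\frac12\langle n,Bn\rangle$. Multiply by a cutoff that equals one for small $n$. Choose its support in a tube where $R$ is smooth and $\|\nabla R\|\ge c\|n\|$.

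We have $\nabla R(x+n)=-Hn+\frac12\nabla^3R[n,n,\cdot]+O(\|n\|^3)$. Hence

$$\psi:=\langle\nabla\phi,\nabla R\rangle=-\tfrac12\big\langle n,(\partial_{\nabla\varphi}H+HB+BH)n\big\rangle+O(\|n\|^3)=O(\|n\|^3).$$

Set $W=\psi\nabla R/\|\nabla R\|^2$, extended by zero. Its derivatives of order $j\le2$ are $O(\|n\|^{2-j})$ off $\Gamma$. Thus $V=\nabla\phi-W$ is compactly supported, has a Lipschitz derivative, and satisfies $\langle V,\nabla R\rangle=0$.

The flow $\Phi_t$ of $V$ therefore preserves $R$. Let $p$ be the density of $\mathcal N(\theta,\sigma^2I)$. For bounded Borel $h$, the integral $\int h(R)\,(p\circ\Phi_t)\det D\Phi_t$ is independent of $t$. Differentiating at zero gives $\int h(R)\operatorname{div}(pV)=0$. Take $h$ to be the conditional mean of $F_1$ given the first reward. We obtain the exact identity

$$\mathbb E\big[F_1\langle\epsilon_1,V(\theta+\sigma\epsilon_1)\rangle\big]=\sigma\,\mathbb E\big[F_1\operatorname{div}V(\theta+\sigma\epsilon_1)\big].\tag{12}$$

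The right side is $O(\sigma^2)$, because $\mathbb EF_1=0$. Expanding the left side and using the bounds on $W$ gives

$$\langle\nabla\phi(\theta),\mathbb EF_1\epsilon_1\rangle=-\sigma\nabla^2\phi(\theta):\mathbb E[F_1\epsilon_1\epsilon_1^\top]+O(\sigma^2+\|n\|^2).$$

Now $\mathbb ES=\sqrt N\,\mathbb EF_1\epsilon_1$, $n=\eta u$, and $\sigma=O(\eta)$. A second-order expansion of $\phi(\theta+\eta S)$ yields

$$\mathbb E[\phi(\theta')-\phi(\theta)\mid\theta]=\tfrac{\eta^2}2\nabla^2\phi(\theta):K_\eta(\theta)+O\big(\eta^3(1+\|u\|^2)\big).\tag{13}$$

### A.4 Proof of Theorem 3.3

**Tightness.** Fix $T$ and a large $r$. Stop ES at the first index $\tau$ with $\|x_k\|\ge r$ or $\|u_k\|\ge\eta^{-1/4}$. By (i), $\mathbb E[e^{s\|u_k\|};k\le\tau]\le C$. The second alternative thus occurs before $T/\eta^2$ with probability at most $CT\eta^{-2}e^{-s\eta^{-1/4}}\to0$.

Apply Equation (13) with $\varphi$ equal to a coordinate function on $\{\|x\|\le r+1\}$. Before $\tau$, the increments of $\phi(\theta_k)$ have conditional means $O(\eta^2)$ and fourth moments $O(\eta^4)$. Also, $\phi(\theta_k)$ differs from that coordinate of $\theta_k$ by a uniformly vanishing amount in probability. Burkholder's inequality and Kolmogorov's criterion give tightness of the stopped paths. Their limit points lie in $\Gamma$.

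**Identification.** Let $\varphi$ be supported in $\{\|x\|<r-1\}$, and divide time into blocks of $J$ steps. Suppose a block starts before $\tau$ with $\|u_k\|\in[\varepsilon,1/\varepsilon]$. By (iii) and Equations (11) and (13), the conditional mean increment of $\phi$ over the block is

$$J\eta^2\Big[\tfrac12\nabla^2\phi(x_k):\big(I-P+M\big)+o(1)\Big],$$

uniformly as $\eta\to0$ and then $J\to\infty$. Every other block before $\tau$ contributes $O(J\eta^2)$. By (i) and (ii), the expected fraction of such blocks vanishes as $\eta\to0$ and then $\varepsilon\to0$. After an exit through $\|x\|\ge r$, both $\varphi$ and $\mathcal L\varphi$ vanish.

On $\Gamma$, the gradient of $\phi$ is tangent, so $\nabla^2\phi:(I-P)=\Delta_\Gamma\varphi$. Since $M$ commutes with $H$,

$$\nabla^2\phi:M=\operatorname{Tr}(MB)=-\tfrac12\operatorname{Tr}(MH^{-1}\partial_{\nabla\varphi}H).$$

Every limit point therefore solves the martingale problem for $\mathcal L$ with these test functions. The drift is continuous, so Girsanov's theorem determines the law up to the first time $\|X\|=r-2$. Non-explosion allows $r\to\infty$. ∎

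## B Proof of Theorem 4.3

Normalize $\lambda_1=1$, work in an eigenbasis, and run the transverse chain in stationarity. Put

$$c=c_N,\qquad G=\|Hu\|,\qquad e=Hu/G,\qquad q=\|u\|^2/d^2,\qquad q_0=1/(128N).$$

Constants depend only on $N,\kappa,\ell$. It suffices to prove convergence along an arbitrary sequence of admissible matrices with $d\to\infty$.

**Bounds at every state.** For symmetric $Q$ with $\|Q\|_{\rm op}\le1$, each variable $\langle\epsilon_n,Q\epsilon_m\rangle-\delta_{nm}\operatorname{Tr}Q$ has $L^2$ norm at most $\sqrt{2d}$. The batch identities then give, conditionally on $u$,

$$\|\langle S,QS\rangle-\operatorname{Tr}Q\|_{L^2}\le C\sqrt d,\qquad\sum_i|K_{ii}(u)-1|\le C\sqrt d.\tag{14}$$

The second bound follows by taking $Q$ diagonal with entries $\pm1$.

**Moments when $q\ge q_0$.** Let $a_j=\kappa\lambda_j/G$, so that $\sum_ja_j^2\le C/d$. Let $v_j=(1+\mathrm ita_j)^{-1}$. For one sample, $\widetilde Y=(Y-\mathbb EY)/G$ has characteristic function

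$$\hat p(t)=\prod_jv_j^{1/2}\exp\big(\tfrac12\mathrm ita_j-\tfrac12t^2e_j^2v_j\big).$$

Completing the square gives

$$\mathbb E[\epsilon_ie^{\mathrm it\widetilde Y}]=-\mathrm ite_iv_i\hat p,\qquad\mathbb E[(\epsilon_i^2-1)e^{\mathrm it\widetilde Y}]=(-\mathrm ita_iv_i-t^2e_i^2v_i^2)\hat p,$$

where $\epsilon_i$ is the $i$th coordinate of that sample. Let $p_k$ be the density with characteristic function $v_i^k\hat p$, for $k=0,1,2$. Then

$$\mathbb E[\epsilon_i;\widetilde Y\in dy]=e_i\,\partial_yp_1\,dy,\qquad\mathbb E[\epsilon_i^2-1;\widetilde Y\in dy]=(a_i\,\partial_yp_1+e_i^2\,\partial_y^2p_2)\,dy.\tag{15}$$

We claim that each $p_k$ tends to the standard Gaussian density in $W^{2,1}$, uniformly in $i$ and $u$. For $|t|a_1\le1$, we have $|\hat p|\le e^{-t^2/4}$. For $|t|a_1>1$ and $d\ge20$,

$$|\hat p|\le e^{-1/(4a_1^2)}(\ell a_1|t|)^{-10}\le C|t|^{-10}.$$

Also $|\partial_t\log\hat p|\le C|t|$ and $\partial_t\log\hat p\to-t$ pointwise. The claim follows from dominated convergence and the bound $\|f\|_1\le C(\|\hat f\|_2+\|\partial_t\hat f\|_2)$.

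By exchangeability,

$$\mathbb E[S_i^2\mid u]-1=\mathbb E[F_1^2(\epsilon_{1i}^2-1)]+(N-1)\mathbb E[F_1F_2\epsilon_{1i}\epsilon_{2i}].$$

Apply Equation (15) to the bounded functions $F_1$, $F_1^2$, and $F_1F_2$ of the independent rewards. Equation (10) identifies the limiting Gaussian integrals, apart from two that vanish because $F(-y)=-F(y)$. These two are $F_1^2$ against the first derivative and $F_1$ against the second. Uniformly in $i$ and in $u$ with $q\ge q_0$, we obtain

$$\begin{aligned}\mathbb E[S_i\mid u]&=-(c+o(1))e_i,\\ \mathbb E[S_i^2\mid u]&=1+(N-2+o(1))e_i^2+o(1)\lambda_i/G,\\ K_{ii}(u)&=1+(N-2+o(1))e_i^2+(2c\kappa^2+o(1))\lambda_i/G.\end{aligned}\tag{16}$$

**Stationary tails.** Equations (2), (14), and (16) give, for large $d$,

$$\mathbb E[(q'-q)^2\mid u]\le\frac{C(1+q)}{d^2},\qquad\mathbb E[q'-q\mid u]\le\frac{C-c\ell\sqrt q}d.$$

They also give $\mathbb E[q'-q\mid u]\ge1/(2d)$ when $q\le2q_0$. If $f$ has a 2-Lipschitz derivative, stationarity implies

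$$0\le\mathbb E\big[\partial_qf(q)\,(q'-q)\big]+C(1+\mathbb Eq)/d^2.$$

Use this successively for $q^2$, $(2q_0-q)_+^2$, and $(q-q_1)_+^2$, with $q_1$ a large constant. The results are

$$\mathbb Eq^{3/2}\le C,\qquad\Pr(q<q_0)\le C/d,\qquad\mathbb E(q-q_1)_+\le C/d.\tag{17}$$

**Concentration of $G$.** Take the two-sided stationary chain. Let $\mu_t$ interpolate the measures $d^{-2}\sum_iu_{k,i}^2\delta_{\lambda_i}$ at times $t=k/d$. Pass to a subsequence along which $d^{-1}\sum_i\delta_{\lambda_i}\to\varrho$ on $[\ell,1]$.

For continuous $s$, each one-step increment of $\langle\mu,s\rangle$ has $L^2$ norm $O(1/d)$. Hence the paths are tight and their martingale parts vanish. By Equations (14), (16), and (17), every limit has total mass in $[q_0,q_1]$ at all times and solves

$$\dot\mu_t=\varrho-\frac{2c\lambda}{\mathsf G_t}\mu_t,\qquad\mathsf G_t^2=\langle\mu_t,\lambda^2\rangle,\qquad t\in\mathbb R.$$

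Here $\mathsf G_t$ is bounded above and away from zero. Integrating from $-\infty$ gives

$$\mathsf G_t^2=\int\lambda^2\int_{-\infty}^t\exp\Big(-2c\lambda\int_s^t\mathsf G_r^{-1}dr\Big)ds\,\varrho(d\lambda).$$

Put $\mathsf G_*=\langle\varrho,\lambda\rangle/(2c)$. The last identity implies

$$\mathsf G_*\inf\mathsf G\le\mathsf G_t^2\le\mathsf G_*\sup\mathsf G\quad\text{for all }t.$$

Taking the supremum and the infimum over $t$ forces $\mathsf G\equiv\mathsf G_*$. With the moment bound in Equation (17), this proves

$$\mathbb E|2cG-\operatorname{Tr}H|=o(d).\tag{18}$$

**The weights.** Stationarity gives $\mathbb E[2u_iS_i+S_i^2]=0$. Multiply by $\lambda_i$, and use $\lambda_iu_i=Ge_i$ and Equation (16). On $\{q<q_0\}$, the absolute conditional errors sum to $O(d)$, and this event has probability $O(1/d)$. Hence

$$\sum_i\big|\lambda_i-2c\,\mathbb E[Ge_i^2]\big|=o(d).$$

Since $\sum_ie_i^2=1$, Equation (18) now gives $\sum_i|\mathbb Ee_i^2-\lambda_i/\operatorname{Tr}H|\to0$. It also gives $\mathbb E[\operatorname{Tr}H/G;\,q\ge q_0]\to2c$.

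Integrate the last line of Equation (16). By Equations (14) and (17), the event $q<q_0$ contributes $O(d^{-1/2})$ to the total error. This proves Equation (7).

The drifts of $X$ and $\widetilde X$ consequently differ by at most $\varepsilon_dA/4$. Girsanov's theorem bounds the relative entropy by $T(\varepsilon_dA/4)^2/2$, and Pinsker's inequality gives the stated distance. ∎

## C Proof of Theorem 4.4

Normalize $\lambda_1=2$ and run the transverse chain in stationarity. Put

$$g=Hu/\sqrt N,\qquad b=\omega^2\|H\|_F^2/2,\qquad\rho=(\|g\|^2+b)^{1/2},\qquad\mathcal Tg=(I-H/\rho)g.$$

### C.1 Reduction to a Deterministic Map

The variables $Z_n=(Y_n-\mathbb EY_n)/(\sqrt N\rho)$ have unit variance and moments bounded uniformly in $g$. They satisfy

$$\mathbb E[Z_1\epsilon_1]=-g/\rho,\qquad\mathbb E[Z_1\epsilon_1\epsilon_1^\top]=-\omega H/\rho.$$

If $\hat s$ is their sample standard deviation, then $N^{-1}\sum_n(F_n-Z_n)^2=\bar Z^2+(1-\hat s)^2$. This is $O(1/N)$ in $L^2$. Hence, uniformly in $g$,

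$$g'=\mathcal Tg+\frac\zeta{\sqrt N},\quad\mathbb E[\|\zeta\|^2\mid g]\le C,\qquad\frac KN=\frac{gg^\top}{\rho^2}+\frac{2\omega^2H}\rho+O(N^{-1/2}).\tag{19}$$

If $g$ tends to a point with $\Pi g=0$, the central limit theorem shows that $\zeta_1$ tends to a centered Gaussian. Its variance $4\mathbb E[Z_1^2\epsilon_{11}^2]$ is positive and continuous in that point.

Along an orbit of $\mathcal T$, consider the probability measure $p=\rho^{-2}(b\delta_0+\sum_ig_i^2\delta_{\lambda_i})$ on $[0,2]$. The next two values of $\rho$ satisfy

$$\rho'^2=\int(\rho-x)^2dp,\qquad\rho'^2\rho''^2=\int(\rho-x)^2(\rho'-x)^2dp.\tag{20}$$

Since $b>0$, we have three cases:

- If $\rho<1$, then $\rho'<2-\rho$.
- If $\rho=1$, then $\rho'\le1$, with equality only if $g=\Pi g$.
- If $\rho>1$ and $g\ne0$, then $\rho'<\rho$. The decrease is bounded below on each set $\{\rho\ge\rho_0\}$ with $\rho_0>\max(1,\sqrt b)$.

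Let $\bar\rho=2-\sqrt b$ if $b<1$, and $\bar\rho=1+\sqrt b$ otherwise. The 1-Lipschitz function $U=(\rho-\bar\rho)_+$ then satisfies $U\circ\mathcal T\le(U-c)_+$ for some $c>0$. Stationarity of $U$ and $U^2$ under Equation (19) gives, for large $N$,

$$\mathbb E\min(U,c)\le CN^{-1/2},\qquad\mathbb EU\le C.\tag{21}$$

Thus the stationary chains are tight. Every limit is a two-sided stationary orbit of $\mathcal T$ with $\rho\le\bar\rho$.

If $b\ge1$, then $\rho$ strictly decreases unless $g=0$. Stationarity forces $g=0$, and Equation (19) proves the theorem. From now on assume $b<1$.

### C.2 The Top Lyapunov Exponent Is Nonnegative

**Lemma C.1.** *Along an orbit of $\mathcal T$, $\rho\le1<\rho'$ implies $\rho''\le1$.*

*Proof.* Write $\rho=1-s$ and $\rho'=1+r$, so that $0<r<s<1$. With $A=(\rho-x)^2$, set

$$J(x)=A\big[(\rho'-x)^2-1\big]+\frac rs\big[A-\rho'^2\big].$$

By Equation (20), $\int J\,dp=\rho'^2(\rho''^2-1)$. It suffices to show $J\le0$ on $[0,2]$.

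- For $r\le x\le\rho+\rho'$, both brackets are nonpositive.
- For $x>\rho+\rho'$, the first bracket is at most $-r(2-r)$. Since $A\le(1+s)^2$, the second is at most $2sA/(1+s)$. Now use $(2-r)(1+s)\ge2$.
- For $x<r$ and $x\le\rho$, we have $J\le r[(1-s)^2(2+r)-(2-s)]\le0$.
- For $\rho<x<r$, the first term is at most $3x^2(r-x)\le r$, and the second is at most $-r$. ∎

Call a time *high* if $\rho>1$. A bounded orbit cannot be high at all times before a given one, because $\rho$ would fall by a fixed amount at each of them. By Lemma C.1, a limiting orbit therefore never has two consecutive high times.

Let $\gamma(\rho)=\log(2/\rho-1)$. This function is decreasing and bounded on $[\sqrt b,\bar\rho]$, and $\gamma(2-\rho)=-\gamma(\rho)$. By the three cases above,

$$E_t:=\gamma(\rho_t)\mathbf 1_{\{\rho_t\le1\}}+\gamma(\rho_{t+1})\mathbf 1_{\{\rho_{t+1}>1\}}\ge0,$$

with strict inequality whenever $\rho_t<1$. The sequences $E_t$ and $\gamma(\rho_t)$ have the same Birkhoff average $\Lambda$. Thus $\Lambda\ge0$.

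On the invariant event $\Lambda=0$, every $E_t$ vanishes almost surely. There is then no time with $\rho<1$, and hence no high time. So, almost surely,

$$\Lambda=0\quad\Longrightarrow\quad\rho\equiv1,\quad g=\Pi g,\quad\|g\|^2=1-b.\tag{22}$$

### C.3 Sampling Noise Forces a Zero Exponent

Let $z=\sqrt N\,\Pi g$, so that $z'=(1-2/\rho)z+\Pi\zeta$. Pass to a joint limit, with $z$ in the one-point compactification of the top eigenspace. In the limit, $|1-2/\rho|$ is bounded above and away from zero. Thus $z_t$ is finite if and only if $z_0$ is finite.

On that event, $\Pi g\equiv0$, so $\Lambda>0$ by Equation (22). Given $(g_0,z_0)$, the first coordinate of $z_t$ is Gaussian by Appendix C.1. Its variance tends to infinity because $\Lambda>0$. For every $a$, stationarity now gives

$$\Pr(\|z_0\|\le a)=\Pr(\|z_t\|\le a)\to0\quad\text{as }t\to\infty.$$

Hence $\|z\|\to\infty$ in probability as $N\to\infty$.

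It follows that $D_N=\log(1+\|z'\|)-\log(1+\|z\|)$ converges in law to $\gamma(\rho)$. By stationarity, $\mathbb ED_N=0$. We bound its negative part in two cases.

- On $\{\rho\le2-\sqrt b/2\}$, we have $D_N\ge-C-\log(1+\|\zeta\|)$.
- The complement has probability $O(N^{-1/2})$ by Equation (21). There $D_N\ge-\log(1+\sqrt N\rho)$, and this logarithm has $L^2$ norm $O(\log N)$.

The negative parts are therefore uniformly integrable. Fatou's lemma gives $\mathbb E\Lambda=\mathbb E\gamma(\rho)\le0$, so $\Lambda=0$ almost surely.

By Equations (19) and (22), $M/N\to2\omega^2H+\mathbb Egg^\top$ along the subsequence. The last matrix is supported on the top eigenspace and has trace $1-b=w$. It is scalar there by Lemma 3.2. Every subsequential limit is thus the one in Equation (9). ∎

## D Proofs of Proposition 4.2 and Corollary 4.5

**Sum rule.** For $\kappa=0$, Equation (10) gives $\operatorname{Tr}K(u)=d+N-2$ at every state. If the eigenvalue ratios are constant, then the $m_i$ are constant by Lemma 3.2, and $\nabla_\Gamma\log\lambda_i=\nabla_\Gamma\log\lambda_1$. The drift is then $-\frac14(\operatorname{Tr}M)\nabla_\Gamma\log\lambda_1$, which proves Equation (6). For general $\kappa$, the same argument gives $\pi\propto\lambda_1^{-\operatorname{Tr}M/2}$. ∎

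**Critical population.** On $\Gamma$, we have $\lambda_1=2\|\nabla f\|^2\asymp\|x\|^{2(L-1)}$. The drift and the mean curvature are $O(1/\|x\|)$, and $\Gamma$ stays away from the origin. Thus $X$ solves an equation in $\mathbb R^D$ with bounded coefficients and does not explode. Its reversible density is comparable to $\|x\|^{-(L-1)m}$.

Rescaling by $1/r$ maps $\Gamma\cap\{r\le\|x\|\le2r\}$ onto $\{f=r^{-L}\}\cap\{1\le\|x\|\le2\}$. As $r\to\infty$, these sets converge smoothly to the corresponding part of the cone $\{f=0\}$. Every component of $\{f>0\}$ borders this cone away from the origin, because $f$ takes both signs. Each component of $\Gamma$ therefore has area comparable to $r^{D-1}$ in the shell.

Summing over $r=2^j$, the reversible measure of each component is finite exactly when $(L-1)m>D-1$. A nonexplosive reversible elliptic diffusion on a connected manifold has an invariant probability law exactly when its reversible measure is finite. Finally, $m=N-1$ for $\kappa=0$ by Proposition 4.2. ∎
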